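\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NC}{\mathcal{N}}
\DeclareMathOperator{\mean}{\mathbb{E}}
\DeclareMathOperator{\sav}{sav}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A worst-case quartic law for convex recovery\\ of cosparse signals from Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a fixed signal in $\RR^d$ is orthogonal to $\ell<d$ linearly independent rows of an analysis operator with $p\geq d$ rows. We ask how far below $d$ the phase transition for its recovery from Gaussian measurements can be moved by a convex regularizer that depends only on the operator and on $\ell$. For every operator, however badly conditioned, some norm saves at least $e^{-3}\ell^4/(dp^2)$ measurements. For suitable operators no convex function saves more, up to an absolute factor and an additive constant. For highly redundant random frames the optimal saving is asymptotically $d\ell^2/p^2$ when this number is large, and analysis $\ell_1$-minimization attains it. The first bound follows from an explicit formula for arbitrary finite unions of subspaces of equal dimension, which is asymptotically exact for random subspaces in the proportional regime. Our norms come from an existence argument and are not claimed to be efficiently computable.
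\end{abstract}

\section{Introduction}

The aim of compressive sensing is to reconstruct a structured signal from fewer linear measurements than it has entries. In the analysis model \cite{CENR,NDEG} the structure consists of zeros in a linear transform of the signal. If the transform is redundant and generic, then only a limited fraction of its entries can vanish. The usual estimates of the form ``sparsity times a logarithm'', such as the one in \cite{KR}, may then exceed the ambient dimension. In this regime one has to ask whether any measurements can be saved at all, and how many.

Kabanava, Rauhut and Zhang \cite{KRZ}, building on \cite{FM}, proved a bound for analysis $\ell_1$-minimization which stays below the ambient dimension. Later bounds involve the Gram matrix of the transform \cite{GKM} or its condition numbers \cite{ALW}, and sharper results are known for total variation \cite{DHA,ZXCL}. These works study a given convex program. For general unions of subspaces, stable embeddings are studied in \cite{BD}, while the guarantee for convex recovery in \cite{RRN} deteriorates as the angles between the subspaces shrink. Lower bounds for arbitrary decoders in the presence of noise appear in \cite{GPV}. Traonmilin, Gribonval and Vaiter \cite{TGV} ask for the best convex regularizer for a given model. They mention the largest statistical dimension of the descent cones as a possible criterion, but their main results use criteria based on the restricted isometry property. We work with the statistical dimension and obtain matching bounds over all convex regularizers.

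To fix the setting, let $M\in\RR^{m\times d}$ have independent standard normal entries, and let $y=Mx+e$ with $\norm{e}_2\leq\eta$. For a convex function $f:\RR^d\to\RR$ we consider
\begin{equation}\label{eq:program}
\min_{z\in\RR^d} f(z)\quad\text{subject to}\quad\norm{Mz-y}_2\leq\eta .
\end{equation}
All results are nonuniform, that is, $x$ is fixed before $M$ is drawn. The program \eqref{eq:program} has a phase transition at $m=d-\delta(\NC_f(x))$, where $\delta(\NC_f(x))$ is the statistical dimension of the normal cone of $f$ at $x$; see Section~\ref{sec:guarantees}. For a signal model $\Sigma\subset\RR^d$ we therefore define the \emph{optimal saving}
\[
\sav(\Sigma)=\sup_{f\text{ convex}}\ \inf_{x\in\Sigma}\ \delta(\NC_f(x)).
\]
The function $f$ may depend on $\Sigma$, but not on $x$ or $M$.

Let $\Omega\in\RR^{p\times d}$ be an analysis operator. For $1\leq\ell<d$ we write $\Sigma_\ell(\Omega)$ for the set of signals that are orthogonal to at least $\ell$ linearly independent rows of $\Omega$. We say that $\Omega$ is in \emph{general position} if $p\geq d$ and any $d$ rows are linearly independent. In that case $\Sigma_\ell(\Omega)$ consists of the signals for which $\Omega x$ has at least $\ell$ zeros. The set of these zeros is the \emph{cosupport} of $x$.

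Analysis $\ell_1$-minimization is the choice $f(z)=\norm{\Omega z}_1$. For this $f$, and for every $x$ whose cosupport contains $\Lambda$, Lemma~1 and the proof of Theorem~3 in \cite{KRZ} give
\begin{equation}\label{eq:KRZ}
\sqrt{\delta(\NC_f(x))}\geq\frac{\mean\norm{\Omega_\Lambda g}_1}{\max_{\norm{z}_2=1}\norm{\Omega z}_1},
\end{equation}
where $g$ is a standard Gaussian vector. For a unit norm tight frame the resulting saving is $\frac2\pi\,d\ell^2/p^2$.

Without an assumption on $\Omega$, analysis $\ell_1$-minimization may save essentially nothing. Take $\Omega=\mathbf 1\mathbf 1^T+\kappa I\in\RR^{d\times d}$ with $\kappa>0$, and let $\Omega x$ be nonnegative with exactly $\ell<d/2$ zeros. Every subgradient at $x$ has the form $(\sum_j\gamma_j)\mathbf 1+\kappa\gamma$ with $\norm{\gamma}_\infty\leq1$ and $\sum_j\gamma_j\geq1$. As $\kappa\to0$ the normal cone shrinks to a ray, and the saving tends to $1/2$.

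\subsection{Main Results}

A better regularizer removes this dependence on the operator. By Theorem~\ref{th:quartic}, for \emph{every} $\Omega\in\RR^{p\times d}$ there is a norm with which any fixed $x\in\Sigma_\ell(\Omega)$ is robustly recovered with high probability once, ignoring terms of lower order,
\begin{equation}\label{eq:roughquartic}
m>d-\frac{\ell^4}{e^3\,d\,p^2}.
\end{equation}
No frame bound or coherence enters. In particular, a fixed fraction of the measurements is saved whenever $\ell$ and $p$ are proportional to $d$. The fourth power cannot be improved. For all $\ell<d\leq p$ there is an operator in general position for which no convex function saves more than $C\ell^4/(dp^2)+C$, where $C$ is an absolute constant. Thus the quadratic law of \cite{KRZ} for tight frames becomes a quartic law for general operators. This happens already for $p=d$, that is, for sparsity in a badly conditioned basis.

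We deduce \eqref{eq:roughquartic} from a result on arbitrary unions of $N$ subspaces of codimension $\ell$. Put $\alpha=\ell/d$ and
\[
D(\alpha\|\theta)=\alpha\ln\frac\alpha\theta+(1-\alpha)\ln\frac{1-\alpha}{1-\theta}.
\]
Theorem~\ref{th:exact} provides a norm for which, roughly,
\begin{equation}\label{eq:roughexact}
m>d(1-\alpha\theta)
\end{equation}
measurements suffice, where $\theta\in(0,\alpha]$ solves $D(\alpha\|\theta)=2\ln(N)/d$. Suppose that $\ell/d$ converges to a number in $(0,1)$, that $\ln(N)/d$ has a finite limit, and that $N\geq d^5$. Then for independent random subspaces, with high probability, no convex function improves \eqref{eq:roughexact} by more than $o(d)$. So \eqref{eq:roughexact} is the exact worst-case phase transition of convex recovery for such unions. For $\ln N=o(d)$ it reduces to $m/d=1-\alpha^2$, the curve known for block sparsity with long blocks \cite{DJM}.

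Finally, Theorem~\ref{th:converse} is a converse to \eqref{eq:KRZ} for operators in general position. Up to an error term, replacing the maximum in the denominator by a minimum gives an upper bound on the saving of \emph{every} convex function. For frames with independent uniformly distributed unit rows and $p\geq200d$, Theorem~\ref{th:random} then shows that with high probability
\[
\sqrt{\sav(\Sigma_\ell(\Omega))}=\Bigl(1+O\bigl(\sqrt{d/p}\bigr)\Bigr)\frac{\ell\sqrt d}{p}+O(1).
\]
When $p/d$ and $d\ell^2/p^2$ are both large, the bound \eqref{eq:KRZ} is therefore asymptotically exact for these frames, and analysis $\ell_1$-minimization is asymptotically the best convex program. For the one- and two-dimensional difference operators and $\ell\leq d/2$, the savings found in \cite{KRZ} are optimal up to constants; see Theorem~\ref{th:tv}.

Several ideas in the proofs come from earlier work. Chandrasekaran et al.\ \cite{CRPW} pass from the volume of a normal cone to a number of measurements by spherical isoperimetry, and they apply this to vertex-transitive polytopes. Moving vertices along fixed rays in order to control their normal cones goes back to Alexandrov \cite{Alex}. Enclosing a normal cone in a circular cone is used for lower bounds in \cite{MHWG}. Our models have no symmetry and their normal cones are typically of lower dimension. We deal with this by a slicing argument and the lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM}.

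\subsection{Notation}

The rows of $\Omega$ are $\omega_1,\dots,\omega_p$, and $\Omega_\Lambda$ consists of the rows with indices in $\Lambda$. The Euclidean unit ball and sphere are $B_2^d$ and $S^{d-1}$. The Euclidean projection onto a subspace or closed convex cone $C$ is $\Pi_C$. The letter $g$ denotes a standard Gaussian vector, and $t_\pm=\max\{\pm t,0\}$. For a nonempty compact set $F$ and $x\in F$ we put
\[
h_F(w)=\max_{z\in F}\ip{w,z},\qquad \NC(F,x)=\{w:\ip{w,x}=h_F(w)\}.
\]
The set $\NC(F,x)$ is a closed convex cone. Convergence of compact sets refers to the Hausdorff metric.

\section{Recovery from Gaussian measurements}

\subsection{Theoretical guarantees}\label{sec:guarantees}

The normal cone of a convex function $f:\RR^d\to\RR$ at $x$ is
\[
\NC_f(x)=\{w:\ip{w,z-x}\leq0\text{ whenever }f(z)\leq f(x)\}.
\]
It is the polar of the descent cone. The statistical dimension of a closed convex cone $C$ is
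\[
\delta(C)=\mean\norm{\Pi_Cg}_2^2,\qquad\text{where}\quad\norm{\Pi_Cg}_2=\max_{w\in C\cap B_2^d}\ip{g,w}.
\]
It is monotone under inclusion, additive over orthogonal sums, and independent of the ambient space. The statistical dimensions of a cone and of its polar add up to $d$; see \cite{ALMT}. The first part of the next theorem is the standard consequence of Gordon's theorem \cite{Gordon,CRPW}, and the second is contained in \cite[Theorem~II]{ALMT}.

\begin{theorem}[\cite{ALMT,CRPW,Gordon}]\label{th:known}
Let $f:\RR^d\to\RR$ be convex, $x\in\RR^d$, $\delta=\delta(\NC_f(x))$, $0<\eps<1$ and $\tau>0$. If
\[
\frac{m^2}{m+1}\geq\Bigl(\sqrt{d-\delta}+\sqrt{2\ln(\eps^{-1})}+\tau\Bigr)^2,
\]
then with probability at least $1-\eps$ every minimizer $\hat x$ of \eqref{eq:program} obeys $\norm{x-\hat x}_2\leq2\eta/\tau$. If $\eta=0$ and $m\leq d-\delta-\sqrt{8d\ln(4/\eps)}$, then $x$ is the unique minimizer with probability at most $\eps$.
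\end{theorem}

Upper bounds on the saving will come from compact test sets. For such a set $F$ let
\[
\nu(F)=\sup_{x\in F}\delta(\NC(F,x)).
\]

\begin{lemma}\label{le:test}
\textup{(a)} Let $C_n$ and $C$ be closed convex cones such that all cluster points of bounded sequences $w_n\in C_n$ belong to $C$. Then $\limsup\delta(C_n)\leq\delta(C)$.

\textup{(b)} Let $F_n\to F$ be nonempty compact sets. If $x_n\in F_n$ and $x_n\to x$, then
\[
\limsup\delta(\NC(F_n,x_n))\leq\delta(\NC(F,x)).
\]
Consequently $\limsup\nu(F_n)\leq\nu(F)$.

\textup{(c)} If $F\subset\Sigma$ is nonempty and compact, then $\sav(\Sigma)\leq\nu(F)$.
\end{lemma}

\begin{proof}
The variational formula for $\norm{\Pi_Cg}_2$ gives $\limsup\norm{\Pi_{C_n}g}_2\leq\norm{\Pi_Cg}_2$ for every $g$. These quantities are at most $\norm{g}_2$, so (a) follows from Fatou's lemma.

The functions $h_{F_n}$ converge to $h_F$ uniformly on bounded sets, so (a) applies to the cones in (b). For the statement about $\nu$, choose near-maximizers $x_n\in F_n$ and pass to convergent subsequences.

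For (c), a convex $f:\RR^d\to\RR$ is continuous and attains its maximum over $F$ at some $x$. Then $\NC_f(x)\subset\NC(F,x)$.
\end{proof}

\subsection{Estimates for cones and tubes}

For $0<\theta<1$ consider the circular cone
\[
C_\theta=\bigl\{(t,w)\in\RR\times\RR^\ell:\ t\geq0,\ \norm{w}_2^2\leq\theta\,(t^2+\norm{w}_2^2)\bigr\}.
\]
Its statistical dimension is computed up to a bounded error in \cite{ALMT}. We use the following explicit version.

\begin{lemma}\label{le:circ}
For every integer $\ell\geq0$ we have $\ell\theta\leq\delta(C_\theta)\leq\ell\theta+1$.
\end{lemma}

\begin{proof}
Write $\theta=\sin^2\varphi$ with $0<\varphi<\pi/2$, and $g=(g_0,g')$. Put
\[
\xi=g_0\cos\varphi+\norm{g'}_2\sin\varphi,\qquad\zeta=g_0\sin\varphi-\norm{g'}_2\cos\varphi .
\]
If $\zeta>0$, then $g\in C_\theta$ and $\xi>0$. Otherwise the projection of $g$ has length $\xi_+$. In both cases $\norm{\Pi_{C_\theta}g}_2^2=\xi_+^2+\zeta_+^2$. Now $\mean\xi^2=\ell\theta+1-\theta$, while $\xi_-^2\leq(1-\theta)g_0^2$ and $\zeta_+^2\leq\theta g_0^2$. Taking expectations gives both inequalities.
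\end{proof}

If a union of subspaces comes close to every direction, then little can be saved.

\begin{lemma}\label{le:cover}
Let $\Sigma$ be a union of subspaces $V_1,\dots,V_N\subset\RR^d$ of codimension $\ell$, where $0\leq\ell<d$. Let $\theta>0$, and suppose that $\dist(w,\Sigma)^2\leq\theta$ for all $w\in S^{d-1}$. Then
\[
\sav(\Sigma)\leq\nu(\Sigma\cap S^{d-1})\leq\ell\theta+1.
\]
\end{lemma}

\begin{proof}
For $F=\Sigma\cap S^{d-1}$ we have $h_F(w)=\max_j\norm{\Pi_{V_j}w}_2$. Let $x\in F\cap V_i$ and $w\in\NC(F,x)$. Then $\ip{\Pi_{V_i}w,x}=h_F(w)\geq\norm{\Pi_{V_i}w}_2$, which forces $\Pi_{V_i}w=h_F(w)\,x$. Hence $\NC(F,x)$ lies in the $(\ell+1)$-dimensional space $\RR x\oplus V_i^\perp$. This settles the case $\theta\geq1$. If $\theta<1$, the assumption gives $h_F(w)^2\geq(1-\theta)\norm{w}_2^2$, so $\NC(F,x)$ lies in the copy of $C_\theta$ with axis $x$. Now apply Lemmas~\ref{le:test}(c) and~\ref{le:circ}.
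\end{proof}

For the rest of this section let $1\leq\ell<d$, $k=d-\ell$ and $\alpha=\ell/d$. The Gaussian measure of a tube around a subspace $V$ of codimension $\ell$ is
\[
\beta(\theta)=\PP\bigl(\dist(g,V)^2\leq\theta\norm{g}_2^2\bigr).
\]
The upper estimate below is a standard Chernoff bound \cite{DG}. We include its proof because we use the strict inequality.

\begin{lemma}\label{le:tube}
For $0<\theta\leq\alpha$,
\[
d^{-2}e^{-dD(\alpha\|\theta)/2}\leq\beta(\theta)<e^{-dD(\alpha\|\theta)/2}.
\]
\end{lemma}

\begin{proof}
Let $Y=\theta\norm{\Pi_Vg}_2^2-(1-\theta)\norm{\Pi_{V^\perp}g}_2^2$ and $t=\frac{\alpha-\theta}{\theta(1-\theta)}\geq0$. Since $\PP(Y<0)>0$,
\[
\beta(\theta)=\PP(Y\geq0)<\mean e^{tY/2}=(1-t\theta)^{-k/2}\bigl(1+t(1-\theta)\bigr)^{-\ell/2}=e^{-dD(\alpha\|\theta)/2}.
\]
For the lower estimate put $a=\ell/2$ and $b=k/2$. Then $\beta(\theta)=I(\theta)/I(1)$, where $I(\theta)=\int_0^\theta u^{a-1}(1-u)^{b-1}du$. The derivative of $u^a(1-u)^b$ is at most $au^{a-1}(1-u)^{b-1}$, so $I(\theta)\geq\theta^a(1-\theta)^b/a$. By the recursion for the Beta function,
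\[
I(1)=\frac{(a+b)(a+b+1)}{ab}\int_0^1u^a(1-u)^b\,du\leq\frac{(a+b)(a+b+1)}{ab}\,\alpha^a(1-\alpha)^b.
\]
Thus $\beta(\theta)\geq\frac{2k}{d(d+2)}e^{-dD(\alpha\|\theta)/2}$, and the prefactor is at least $d^{-2}$.
\end{proof}

\subsection{Construction of the norm}

The next theorem is the counterpart of Lemma~\ref{le:cover}. If the tubes around the subspaces have too little total measure to cover the space, then $\ell\theta$ measurements can be saved.

\begin{theorem}\label{th:norm}
Let $\Sigma$ be a union of subspaces $V_1,\dots,V_N\subset\RR^d$ of codimension $\ell$, where $1\leq\ell<d$. Let $0<\theta<1$ satisfy $N\beta(\theta)<1$. Then there is a norm $f$ on $\RR^d$ such that $\delta(\NC_f(x))\geq\ell\theta$ for every $x\in\Sigma$.
\end{theorem}

\begin{proof}
Fix $c\in(0,1)$ so small that
\begin{equation}\label{eq:c}
\PP\bigl(|g_1|>c\norm{g}_2\bigr)>N\beta(\theta).
\end{equation}
Let $X\subset\Sigma\cap S^{d-1}$ be finite and nonempty. For $\lambda\in[0,1]^X$ with $\max_x\lambda_x=1$ define
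\[
K_\lambda=\conv\bigl(cB_2^d\cup\{\pm\lambda_xx:x\in X\}\bigr),\qquad\NC_x(\lambda)=\NC(K_\lambda,\lambda_xx).
\]

\emph{Step 1. For every $\lambda$ there is $x\in X$ with $\delta(\NC_x(\lambda))\geq\ell\theta$.}

We omit $\lambda$ from the notation for $K_\lambda$ and $\NC_x(\lambda)$. Choose $x_0\in X$ with $\lambda_{x_0}=1$. If $|\ip{g,x_0}|>c\norm{g}_2$, then the maximum defining $h_K(g)$ is attained at one of the points $\pm\lambda_xx$, so that $g\in\NC_x\cup(-\NC_x)$. By \eqref{eq:c}, for one of the subspaces $V=V_i$ the symmetric set
\[
A=\bigcup_{z\in X\cap V}\bigl(\NC_z\cup(-\NC_z)\bigr)
\]
satisfies $\PP(g\in A)>\beta(\theta)$.

The length $\rho=\norm{\Pi_Vg}_2$, the direction $\Pi_Vg/\rho$ and the component $g'=\Pi_{V^\perp}g$ are independent. By Fubini's theorem there is a fixed unit vector $u\in V$ with
\begin{equation}\label{eq:slice}
\PP(\rho u+g'\in A)>\beta(\theta).
\end{equation}
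Let $x$ maximize $\lambda_x|\ip{u,x}|$ over $X\cap V$. Since \eqref{eq:slice} also holds for $-u$, we may assume $\ip{u,x}\geq0$. Consider the half-space $H=\{tu+w:t\geq0,\ w\in V^\perp\}$ of $\RR u\oplus V^\perp$. If a point $tu+w$ of $H$ belongs to $\pm\NC_z$ for some $z\in X\cap V$, then
\[
h_K(tu+w)=\pm t\lambda_z\ip{u,z}\leq t\lambda_x\ip{u,x}=\ip{tu+w,\lambda_xx},
\]
and therefore it belongs to $\NC_x$. So the whole slice $A\cap H$ is contained in the single closed convex cone $C=\NC_x\cap H$.

Identify $\RR u\oplus V^\perp$ with $\RR\times\RR^\ell$. By \eqref{eq:slice} and the definition of $\beta$,
\[
\PP\bigl((\rho,g')\in C\bigr)>\beta(\theta)=\PP\bigl((\rho,g')\in C_\theta\bigr).
\]
The vector $(\rho,g')$ has a density on $H$ proportional to $t^{k-1}e^{-(t^2+\norm{w}_2^2)/2}$. Its direction therefore has a density proportional to $t^{k-1}$ with respect to the surface measure $\sigma$ on $S^\ell\cap H$. The cap $C_\theta\cap S^\ell$ is given by $t\geq t_0=\sqrt{1-\theta}$. Hence $(\mathbf 1_C-\mathbf 1_{C_\theta})(t^{k-1}-t_0^{k-1})\leq0$ on $S^\ell\cap H$, and
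\[
0<\int_{S^\ell\cap H}(\mathbf 1_C-\mathbf 1_{C_\theta})\,t^{k-1}\,d\sigma\leq t_0^{k-1}\bigl(\sigma(C\cap S^\ell)-\sigma(C_\theta\cap S^\ell)\bigr).
\]

The spherical isoperimetric inequality \cite{Ledoux} states that, among sets of a given measure, caps have the smallest angular neighbourhoods of every radius. So the angular distance from a uniform point of $S^\ell$ to $C\cap S^\ell$ is stochastically dominated by its angular distance to $C_\theta\cap S^\ell$. A vector $v$ at angle $\psi$ from a closed convex cone has a projection of length $\norm{v}_2(\cos\psi)_+$, and the length and direction of a Gaussian vector are independent. Together with Lemma~\ref{le:circ} this yields
\[
\delta(\NC_x)\geq\delta(C)\geq\delta(C_\theta)\geq\ell\theta .
\]

\emph{Step 2. There is $\lambda$ with $\delta(\NC_x(\lambda))\geq\ell\theta$ for all $x\in X$.}

Let $\Delta$ be the simplex of probability vectors on $X$. The lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM} says that closed sets $E_x\subset\Delta$, $x\in X$, have a common point if every $\pi\in\Delta$ belongs to some $E_x$ with $\pi_x>0$. Put $\lambda(\pi)=\pi/\norm{\pi}_\infty$ and
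\[
E_x=\bigl\{\pi\in\Delta:\ \delta\bigl(\NC_x(\lambda(\pi))\bigr)\geq\ell\theta\bigr\}.
\]
These sets are closed by Lemma~\ref{le:test}(b), and they cover $\Delta$ by Step~1. If $\pi_x=0$, then $\NC_x(\lambda(\pi))=\{0\}$ because $K_{\lambda(\pi)}\supset cB_2^d$, and so $\pi\notin E_x$. Hence the sets $E_x$ have a common point.

\emph{Step 3. Passage to the limit.}

Apply Step~2 to a finite $1/n$-net $X_n\subset\Sigma\cap S^{d-1}$. We obtain weights $\lambda^{(n)}$ and symmetric convex bodies $K_n$ with $cB_2^d\subset K_n\subset B_2^d$, where $c$ does not depend on $n$. By Blaschke's selection theorem we may assume $K_n\to K$. The body $K$ is the unit ball of a norm $f$.

Let $x\in\Sigma\cap S^{d-1}$, and choose $x_n\in X_n$ with $x_n\to x$. Along a subsequence, the points $\lambda^{(n)}_{x_n}x_n$ converge to a point $tx\in K$ with $t\geq0$. Lemma~\ref{le:test}(b) gives $\delta(\NC(K,tx))\geq\ell\theta>0$. Thus $tx$ is a boundary point of $K$. It follows that $t>0$ and $\NC_f(sx)=\NC(K,tx)$ for all $s>0$. Finally, $\NC_f(0)=\RR^d$.
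\end{proof}

\subsection{Number of Gaussian measurements}

The function $\theta\mapsto D(\alpha\|\theta)$ decreases from $\infty$ to $0$ on $(0,\alpha]$. For $L\geq0$ let $\Theta(L)\in(0,\alpha]$ be the solution of
\[
D\bigl(\alpha\|\Theta(L)\bigr)=\frac{2L}{d}.
\]

\begin{theorem}\label{th:exact}
Let $\Sigma$ be a union of $N$ subspaces of $\RR^d$ of codimension $\ell$, where $1\leq\ell<d$.

\textup{(a)} There is a norm $f$ such that for all $x\in\Sigma$
\[
\delta(\NC_f(x))\geq\ell\,\Theta(\ln N)\geq\frac{\ell^2}{ed}\,N^{-2/\ell}.
\]

\textup{(b)} If $N\geq d^5$ and the subspaces are independent and uniformly distributed, then with probability at least $1-e^{-d}$
\[
\ell\,\Theta(\ln N)\leq\sav(\Sigma)\leq\ell\,\Theta(\ln N-5\ln d)+3.
\]
\end{theorem}

\begin{proof}
(a) For $\theta=\Theta(\ln N)$, Lemma~\ref{le:tube} gives $N\beta(\theta)<1$, so Theorem~\ref{th:norm} applies. Since $k\ln(d/k)\leq d-k=\ell$, we also have
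\[
2\ln N=\ell\ln\frac\alpha\theta+k\ln\frac{1-\alpha}{1-\theta}\geq\ell\ln\frac\alpha\theta-k\ln\frac dk\geq\ell\ln\frac\alpha\theta-\ell .
\]
Hence $\theta\geq\alpha e^{-1}N^{-2/\ell}$.

(b) Let $\theta=\Theta(\ln N-5\ln d)$. Lemma~\ref{le:tube} gives $N\beta(\theta)\geq d^3$. A fixed unit vector $w$ therefore satisfies $\dist(w,\Sigma)^2>\theta$ with probability $(1-\beta(\theta))^N\leq e^{-d^3}$. The sphere has a $1/d$-net with at most $(3d)^d$ points, and $(3d)^de^{-d^3}\leq e^{-d}$ for $d\geq2$. The function $\dist(\cdot,\Sigma)^2$ is $2$-Lipschitz on the sphere. So with probability at least $1-e^{-d}$ it is bounded by $\theta+2/d$ on all of $S^{d-1}$. Lemma~\ref{le:cover} then gives $\sav(\Sigma)\leq\ell\theta+3$. The lower bound is (a).
\end{proof}

Let $d\to\infty$ with $\ell/d\to\alpha_0\in(0,1)$ and $\ln(N)/d\to h\in[0,\infty)$. After division by $d$, both bounds in (b) converge to $\alpha_0\theta_0$, where $\theta_0\in(0,\alpha_0]$ solves $D(\alpha_0\|\theta_0)=2h$. This proves that \eqref{eq:roughexact} is exact.

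\section{Choice of the analysis operator}

We begin with the converse to \eqref{eq:KRZ}. The test set in its proof consists of small clusters of cosparse signals around the vertices of the unit ball of $\norm{\Omega\cdot}_1$.

\begin{theorem}\label{th:converse}
Let $\Omega\in\RR^{p\times d}$ be in general position, let $\norm{\Omega z}_2^2\leq B\norm{z}_2^2$ for all $z$, and let $1\leq\ell<d$. Then
\[
\sqrt{\sav(\Sigma_\ell(\Omega))}\leq\frac{\max_{\#\Lambda=\ell}\mean\norm{\Omega_\Lambda g}_1+\sqrt{Bd}}{\min_{\norm{z}_2=1}\norm{\Omega z}_1}+2 .
\]
\end{theorem}

\begin{proof}
Denote the denominator by $a$, and put $r=d-1-\ell$. Let $v$ be a vertex of the polytope $P=\{z:\norm{\Omega z}_1\leq1\}$, and let $\Gamma$ be its cosupport. The function $\norm{\Omega\cdot}_1$ is linear on a neighbourhood of $v$ in $\ker\Omega_\Gamma$, so this kernel is one-dimensional. By general position, $\#\Gamma=d-1$. With $c_v=\Omega^T\sgn(\Omega v)$ we have
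\begin{equation}\label{eq:vertexcone}
\NC(P,v)=\bigl\{t\,(c_v+\Omega_\Gamma^T\gamma):\ t\geq0,\ \norm{\gamma}_\infty\leq1\bigr\}.
\end{equation}
Since $\ip{c_v,v}=1$ and $\Omega_\Gamma v=0$, the vectors $c_v$ and $\omega_j$, $j\in\Gamma$, form a basis of $\RR^d$. Choose vectors $z_j$, $j\in\Gamma$, with $\ip{c_v,z_j}=0$ and $\ip{\omega_i,z_j}=\mathbf 1_{\{i=j\}}$ for $i\in\Gamma$.

For $\kappa>0$ let $F_\kappa$ be the finite set of all points
\[
v+\kappa\sum_{j\in\Gamma}b_jz_j .
\]
Here $v$ runs over the vertices of $P$, with $\Gamma$ and $z_j$ depending on $v$, and $b\in\RR^\Gamma$ runs over the signed permutations of $(r,r-1,\dots,1,0,\dots,0)$. Each $b$ has $\ell$ zeros, so $F_\kappa\subset\Sigma_\ell(\Omega)$. There are finitely many pairs $(v,b)$. We can therefore choose $\kappa_n\to0$ such that $\nu(F_{\kappa_n})$ is attained at points $x_n$ that all belong to the same pair $(v,b)$. Let $\Lambda\subset\Gamma$ be the zero set of this $b$, and list its other entries as $b_{j_i}=\sigma_i(r+1-i)$ with $\sigma_i=\pm1$, $i=1,\dots,r$.

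Let $w\neq0$ be a cluster point of a bounded sequence $w_n\in\NC(F_{\kappa_n},x_n)$. The sets $F_{\kappa_n}$ converge to the vertex set of $P$, so $w\in\NC(P,v)$. Write $w=t(c_v+\Omega_\Gamma^T\gamma)$ as in \eqref{eq:vertexcone}, so that $\ip{w,z_j}=t\gamma_j$. Compare $x_n$ with the other points around $v$, divide by $\kappa_n$ and pass to the limit. This gives $\ip{b-b',\gamma}\geq0$ for every signed permutation $b'$ of $b$. Sign changes and transpositions now show that
\[
1\geq\sigma_1\gamma_{j_1}\geq\dots\geq\sigma_r\gamma_{j_r}\geq0 .
\]
With $s_0=0$ and $s_i=\sigma_1\omega_{j_1}+\dots+\sigma_i\omega_{j_i}$, it follows that $w$ belongs to the closed convex cone $C=\cone(Q)$ generated by the polytope
\[
Q=c_v+\conv\{s_0,\dots,s_r\}+\Omega_\Lambda^T[-1,1]^\ell .
\]
By parts (c) and (a) of Lemma~\ref{le:test}, $\sav(\Sigma_\ell(\Omega))\leq\delta(C)$.

Every $q\in Q$ satisfies $\ip{q,v}=1$, and $\norm{v}_2\leq1/a$. Hence $\norm{q}_2\geq a$. If $q_0$ is the shortest vector in $Q$, then
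\[
\norm{\Pi_Cg}_2=\max_{q\in Q}\frac{\ip{g,q}_+}{\norm{q}_2}\leq\frac{|\ip{g,q_0}|}{\norm{q_0}_2}+\frac1a\max_{q\in Q}\ip{g,q-q_0}.
\]
Taking expectations, we obtain
\[
\mean\norm{\Pi_Cg}_2\leq1+\frac1a\Bigl(\mean\norm{\Omega_\Lambda g}_1+\mean\max_{0\leq i\leq r}\ip{g,s_i}\Bigr).
\]
The frame bound gives $\norm{s_i-s_{i'}}_2^2\leq B|i-i'|$. The Sudakov--Fernique comparison \cite{LT} with Brownian motion on $[0,r]$ bounds the last expectation by $\sqrt{2Br/\pi}\leq\sqrt{Bd}$. Finally, $\norm{\Pi_Cg}_2$ is a $1$-Lipschitz function of $g$ and thus has variance at most $1$. Therefore $\sqrt{\delta(C)}\leq\mean\norm{\Pi_Cg}_2+1$.
\end{proof}

For redundant random frames the maximum in \eqref{eq:KRZ} and the minimum in Theorem~\ref{th:converse} nearly coincide.

\begin{theorem}\label{th:random}
There are absolute constants $c,C>0$ with the following property. Let $d\geq2$ and $p\geq200d$, and let the rows of $\Omega\in\RR^{p\times d}$ be independent and uniformly distributed on $S^{d-1}$. Then with probability at least $1-3e^{-cd}$, for all $1\leq\ell<d$,
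\[
\Bigl(1-7\sqrt{d/p}\Bigr)\frac{\ell\sqrt d}{p}-1\leq\sqrt{\sav(\Sigma_\ell(\Omega))}\leq\Bigl(1+14\sqrt{d/p}\Bigr)\frac{\ell\sqrt d}{p}+C .
\]
The lower bound is achieved by $f(z)=\norm{\Omega z}_1$.
\end{theorem}

\begin{proof}
Let $E_d=\mean\norm{g}_2\in[\sqrt d-1,\sqrt d]$. For a unit vector $z$ we have $\mean|\ip{\omega_j,z}|=\mu$, where $\mu=\sqrt{2/\pi}/E_d$. Put
\[
Z=\max_{\norm{z}_2=1}\bigl|\norm{\Omega z}_1-p\mu\bigr| .
\]
Symmetrization and the contraction principle \cite{LT} give $\mean Z\leq4\mean\norm{\sum_j\sigma_j\omega_j}_2\leq4\sqrt p$, where the $\sigma_j$ are independent random signs. The function $Z$ is $\sqrt p$-Lipschitz in the Frobenius norm of $\Omega$. By concentration on products of spheres \cite{Ledoux}, $Z\leq5\sqrt p$ with probability at least $1-e^{-cd}$. The rows of $\sqrt d\,\Omega$ are isotropic and subgaussian with an absolute constant. By \cite[Theorem~5.39]{Ver}, with probability at least $1-2e^{-cd}$ the operator $\Omega$ has an upper frame bound $B\leq C'p/d$, with $C'$ absolute. It is in general position almost surely.

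On these events put $\xi=7\sqrt{d/p}\leq1/2$. Then $Z\leq\xi p\mu$, so
\[
(1-\xi)p\mu\leq\norm{\Omega z}_1\leq(1+\xi)p\mu\qquad\text{for all }z\in S^{d-1}.
\]
For every $\Lambda$ with $\ell$ elements, $\mean\norm{\Omega_\Lambda g}_1=\ell\sqrt{2/\pi}=\ell\mu E_d$. Hence \eqref{eq:KRZ} and Theorem~\ref{th:converse} give
\[
\frac{\ell E_d}{(1+\xi)p}\leq\sqrt{\sav(\Sigma_\ell(\Omega))}\leq\frac{\ell E_d}{(1-\xi)p}+\frac{2\sqrt{C'}}{\mu\sqrt p}+2 .
\]
It remains to use $(1+\xi)^{-1}\geq1-\xi$, $(1-\xi)^{-1}\leq1+2\xi$ and $\mu\sqrt p\geq1$.
\end{proof}

We now turn to arbitrary operators. The hardest ones for small $\ell/d$ have nearly parallel rows. For them, $\ell$ zeros mean essentially that $\ell$ linear forms take a common but unknown value, which is much less informative than knowing that they vanish.

\begin{theorem}\label{th:quartic}
Let $1\leq\ell<d$.

\textup{(a)} For every $\Omega\in\RR^{p\times d}$ of rank at least $\ell$ there is a norm $f$ such that
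\[
\delta(\NC_f(x))\geq\frac{\ell^4}{e^3dp^2}\qquad\text{for all }x\in\Sigma_\ell(\Omega).
\]
In particular, let $x\in\Sigma_\ell(\Omega)$ be fixed, $0<\eps<1$, $\tau>0$ and
\[
\frac{m^2}{m+1}\geq\Biggl(\sqrt{d-\frac{\ell^4}{e^3dp^2}}+\sqrt{2\ln(\eps^{-1})}+\tau\Biggr)^2 .
\]
Then with probability at least $1-\eps$ every minimizer $\hat x$ of \eqref{eq:program} obeys $\norm{x-\hat x}_2\leq2\eta/\tau$.

\textup{(b)} For every $p\geq d$ there is $\Omega\in\RR^{p\times d}$ in general position such that
\[
\sav(\Sigma_\ell(\Omega))\leq C\,\frac{\ell^4}{dp^2}+C,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
(a) The set $\Sigma_\ell(\Omega)$ is a union of $N\leq\binom p\ell\leq(ep/\ell)^\ell$ subspaces of codimension $\ell$. Apply Theorem~\ref{th:exact}(a) and Theorem~\ref{th:known}.

(b) The saving never exceeds $d$. So we may assume that $d\geq4$ and that $d$ is large enough for the probability in Theorem~\ref{th:random} to be positive.

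Suppose first that $\ell>d/8$. If $p<200d$, then $d\leq8^4\cdot200^2\,\ell^4/(dp^2)$, and any operator in general position will do. If $p\geq200d$, then Theorem~\ref{th:random} provides the operator, because $d\ell^2/p^2\leq64\,\ell^4/(dp^2)$.

Now let $\ell\leq d/8$. Put $q=\lfloor(d-1)/2\rfloor$ and $n=\lfloor p/q\rfloor$, so that
\[
q\geq d/4\geq2\ell,\qquad p/2\leq nq\leq p .
\]
Fix a unit vector $u_0$ and mutually orthogonal planes $U_1,\dots,U_q\subset u_0^\perp$. In each $U_a$ choose unit vectors $u_{a,j}$ at the angles $\pi j/n$, $j=1,\dots,n$. For $\kappa>0$ let $\Omega^\kappa$ have the $nq$ rows
\[
u_0+\kappa\,u_{a,j},
\]
together with $p-nq$ arbitrary further rows.

Call a set $\Lambda$ of $\ell$ pairs $(a,j)$ \emph{admissible} if their first entries are distinct. The corresponding vectors $u_{a,j}$ are orthonormal, and we denote them by $v_1,\dots,v_\ell$. The row space of $\Omega^\kappa_\Lambda$ is spanned by $u_0+\kappa v_1$ and the differences $v_i-v_1$, $i\geq2$. These vectors are linearly independent, also for $\kappa=0$. As $\kappa\to0$, the kernel of $\Omega^\kappa_\Lambda$ therefore converges to
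\[
W_\Lambda=\bigl\{z\in u_0^\perp:\ \ip{v_1,z}=\dots=\ip{v_\ell,z}\bigr\},
\]
which has codimension $\ell-1$ in $u_0^\perp$.

We show that every unit vector $w\in u_0^\perp$ is close to one of the spaces $W_\Lambda$. At least $q/2$ indices $a$ satisfy $\norm{\Pi_{U_a}w}_2^2\leq2/q$. For each of them there is an index $j(a)$ with
\[
|\ip{u_{a,j(a)},w}|\leq\sqrt{\frac2q}\,\sin\frac{\pi}{2n}\leq\rho,\qquad\text{where }\rho=\frac{\pi}{n\sqrt{2q}} .
\]
Sort the numbers $\ip{u_{a,j(a)},w}\in[-\rho,\rho]$, and form $\lfloor q/(2\ell)\rfloor\geq q/(4\ell)$ disjoint groups of $\ell$ consecutive ones. The diameters of the groups add up to at most $2\rho$, so one group lies in an interval of length $8\rho\ell/q$. This group defines an admissible set $\Lambda$. Moving the $\ell$ corresponding orthonormal coordinates of $w$ to the midpoint of the interval gives a point of $W_\Lambda$. Hence
\[
\dist(w,W_\Lambda)^2\leq\ell\Bigl(\frac{4\rho\ell}{q}\Bigr)^2=\frac{8\pi^2\ell^3}{n^2q^3}\leq\frac{128\pi^2\ell^3}{dp^2}=:\theta .
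\]

Let $F$ be the set of unit vectors in the union of the spaces $W_\Lambda$, $\Lambda$ admissible. For $x\in F$ the cone $\NC(F,x)$ is the orthogonal sum of the line $\RR u_0$ and the corresponding cone within $u_0^\perp$. Lemma~\ref{le:cover}, applied in $u_0^\perp$, yields $\nu(F)\leq(\ell-1)\theta+2$.

Operators in general position are dense, and the kernel of a matrix with independent rows depends continuously on the matrix. By letting $\kappa\to0$ and perturbing $\Omega^\kappa$ slightly, we find operators $\Omega^{(i)}$ in general position with $\ker\Omega^{(i)}_\Lambda\to W_\Lambda$ for all admissible $\Lambda$. The unit vectors in these kernels form compact sets $F_i\subset\Sigma_\ell(\Omega^{(i)})$ with $F_i\to F$. For large $i$, parts (b) and (c) of Lemma~\ref{le:test} give
\[
\sav\bigl(\Sigma_\ell(\Omega^{(i)})\bigr)\leq\nu(F)+1\leq\frac{128\pi^2\ell^4}{dp^2}+3 .\qedhere
\]
\end{proof}

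The last example concerns total variation. In both cases below, $d$ is the total number of entries of the signal.

\begin{theorem}\label{th:tv}
Let $\Omega$ be the difference operator of a path or of a two-dimensional rectangular grid with $d$ vertices, and let $1\leq\ell\leq d/2$. Then
\[
\frac{\ell^2}{4\pi d}\leq\sav(\Sigma_\ell(\Omega))\leq\frac{2\ell^2}{d-1}+1 .
\]
The lower bound is achieved by total variation minimization. For the path it holds with $\pi$ in place of $4\pi$.
\end{theorem}

\begin{proof}
The lower bounds are those of \cite{KRZ}. They follow from \eqref{eq:KRZ}, because $\mean\norm{\Omega_\Lambda g}_1=2\ell/\sqrt\pi$ for $\#\Lambda=\ell$, and the denominator is at most $2\sqrt d$ for the path and $4\sqrt d$ for the grid.

Both graphs contain $\lfloor d/2\rfloor$ disjoint edges, and the corresponding rows of $\Omega$ are orthogonal. Given a unit vector $w$, remove its $\ell$ smallest components along these rows. This shows that $\dist(w,\Sigma_\ell(\Omega))^2\leq\ell/\lfloor d/2\rfloor\leq2\ell/(d-1)$. The upper bound follows from Lemma~\ref{le:cover}.
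\end{proof}

\section{Conclusions}

For nonuniform recovery from Gaussian measurements, the saving that convex regularization can guarantee over all $p\times d$ analysis operators with $p\geq d$ is $\ell^4/(dp^2)$, up to absolute multiplicative and additive constants. For general unions of subspaces the worst-case phase transition is given by \eqref{eq:roughexact}, and for highly redundant random frames analysis $\ell_1$-minimization is asymptotically optimal. The sharp constant in the quartic law remains open. The norm of Theorem~\ref{th:norm} is obtained from a fixed point and a compactness argument, so it also remains to identify the operators for which it can be replaced by an efficiently computable one.

\end{document}
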